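\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sig}{\sigma}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\DeclareMathOperator{\sign}{sign}
\title{When Does a Paid Record Learn?\\Fees, Revised Choices, and the Speed of Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies an archive of decisions that is sold to privately informed users, each of whom records one choice before reading it and one afterward. In a symmetric environment, Kovalenko and Lukyanov (2026) prove complete learning and an exponential upper bound on the error under fixed or myopic fees. In the same environment, we characterize learning for every fee schedule that depends only on archive size. The archive learns if and only if sales never stop and the squared gaps between the highest valuation and the effective fee have an infinite sum. When entry cutoffs stay away from zero and infinity, as they do under fixed and myopic fees, the error after $n$ buyers has exact order $n^{-3/2}$ times an explicit exponentially decaying product. The revised choices then divide the error by a factor of order $n$, although alone they would not reveal the state. Optimal size-dependent pricing gives complete learning at every discount factor below one. If beliefs are unbounded, symmetry is not needed for learning under fixed, myopic or optimal fees based on public information, and under arbitrary pricing by an informed provider either the archive learns or revenue vanishes. In an example with bounded beliefs and public purchases, every prior other than one half destroys complete learning.
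\end{abstract}

\section{Introduction}\label{sec:intro}

A service that sells a record of past decisions depends on its customers for the next entry in that record. Its fee therefore has two roles. It raises revenue, and it determines whose information can reach later users. A high fee attracts only people who are nearly undecided, and their opinions say little. Whether many such opinions eventually identify the right decision, and how long this takes, depends on the whole path of prices.

\citet{kl2026} give a model of this problem. They show that an archive containing only the decisions that customers make after reading it cannot learn the state at fees bounded away from zero. Their remedy is to record a preliminary choice as well, made before access and implemented with positive probability. Their main theorem says that this rule produces complete learning, with an exponential upper bound on the error. It assumes a symmetric environment and one of two pricing policies: a fixed effective fee, or the fee that maximizes current revenue without regard to the archive's contents. They set aside both a provider who values future revenue and a provider whose price conveys information.

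This paper strengthens that theorem in three directions. First, in the same environment, we replace the two policies by a necessary and sufficient condition on an arbitrary size-dependent schedule. Call the gap between an undecided user's value of the archive and the effective fee the \emph{margin}. The archive learns exactly when every margin is positive and the squared margins have an infinite sum (Theorem~\ref{thm:criterion}). Truthful preliminary choices from infinitely many paying customers are therefore not enough. A provider who chooses the schedule to maximize discounted revenue satisfies the condition, whatever the discount factor (Proposition~\ref{prop:patient}).

Second, we find the exact order of the error. Suppose that the strength of the strongest signal admitted to the archive eventually stays away from zero and infinity, as it does under both of the original policies. Let $q_j$ be the accuracy of the preliminary choice recorded at size $j$. The error of the archive after $n$ buyers then lies between two positive constant multiples of
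\begin{equation}
 n^{-3/2}\prod_{j<n}2\sqrt{q_j(1-q_j)}
 \label{eq:headline}
\end{equation}
(Theorem~\ref{thm:rate}). A reader who discards the revised choices faces the same product with $n^{-1/2}$ in place of $n^{-3/2}$. The earlier proof makes no use of revised choices, and in this case all but finitely many of them repeat the archive's recommendation. Their proportional contribution to accuracy nevertheless grows without bound, because they are informative on precisely the histories that end in error.

Third, we drop symmetry. A purchase is then evidence about the state, and people who observe it learn something without paying. With unbounded private beliefs, complete learning survives under fixed, myopic and optimal fees based on public information. If instead the provider may condition its price on the archive in any way, then almost surely either the archive learns or expected revenue per arrival tends to zero (Theorem~\ref{thm:general}). With bounded beliefs, the learning result holds when purchases are hidden and private signals can overturn the prior. It can fail when purchases are public. For the signal distribution in the example of Kovalenko and Lukyanov, and a range of fixed fees, learning is complete at the prior one half and at no other prior (Proposition~\ref{prop:fragile}).

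\subsection{Relation to the literature}

The closest work is \citet{kl2026}. The environment, the recording rule, its incentive properties and the numerical example used below are theirs. The background is the theory of herding in \citet{banerjee1992} and \citet{bhw1992}, together with the distinction between bounded and unbounded beliefs due to \citet{smith2000}. Our results without symmetry use the argument, familiar from Smith and S\o rensen, that a convergent belief cannot keep making jumps of a fixed size. \citet{kultti2007} and \citet{song2016} study costly observation when the actions of those who do not observe remain available to others.

The speed of observational learning is studied by \citet{hann2018} and \citet{rosenberg2019}. \citet{peres2020} obtain an optimal error of order $1/n$ when some agents are designated to act on their signals alone, and \citet{brandl2026} ask whether disclosure and transfers can make the expected number of mistakes finite. In those papers each agent leaves a single action. Here a buyer leaves two, and we measure what the second adds to the first. That it leaves the exponential rate unchanged is in the spirit of \citet{tay2012}, who finds no gain in error exponents from feedback in several architectures for decentralized detection.

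\citet{bose2006} and \citet{arieli2022} examine how product prices affect learning about quality. \citet{kuwahara2026} solve the problem of a seller who knows the state and sells information to buyers whose actions are public, so that sales use up the value of her information. The provider studied here does not know the state, and sales improve what it has to sell.

Several classical ideas enter the proofs. The square-summability condition is of the type found by \citet{kakutani1948} for independent observations. We use the change of measure associated with \citet{chernoff1952}, and the factor $n^{-1/2}$ for identically distributed data goes back to \citet{bahadur1960}. The factor $n^{-3/2}$ is known for a random walk that stays positive against its drift \citep{iglehart1974}; see \citet{grama2021} for local estimates and \citet{denisov2018} for first passage with unequal increments. These results do not apply directly to the archive, whose increments depend on both its size and its current belief. We derive the estimates we need from band-limited test functions, following the method of \citet{esseen1966}, with sign conditions of the kind used by \citet{cohn2003}. We then adapt the single-long-excursion argument for defective renewal sequences \citep{chover1973} to a chain that is not homogeneous in time.

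Section~\ref{sec:model} sets out the symmetric environment. Section~\ref{sec:pooled} gives the learning criterion, the order of the error and the result on optimal pricing. Section~\ref{sec:general} treats asymmetry and informative prices, and Section~\ref{sec:conclusion} draws conclusions. The appendix contains all proofs.

\section{The environment and the decision to enter}\label{sec:model}

\subsection{Signals, the archive and the recording rule}

Until Section~\ref{sec:general}, the model is that of \citet{kl2026}. The two states $\theta\in\{-1,+1\}$ are equally likely, and $\Pp_\pm$ and $\E_\pm$ refer to the laws conditional on them. Users arrive one at a time. Each earns one if his implemented action equals $\theta$ and zero otherwise, net of any fee. Each holds a private log-likelihood ratio $X$, with densities
\begin{equation}
 f_+(x)=e^xf_-(x),\qquad f_+(x)=f_-(-x),
 \label{eq:signals}
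\end{equation}
that are continuous and positive on $(-\bar x,\bar x)$ and zero elsewhere, where $0<\bar x\leq\infty$. Write $\sig(x)=(1+e^{-x})^{-1}$.

The archive starts from an initial experiment $\HH_0$. Given $\theta$, this experiment and all private signals are independent. Its log odds $L_0$ are finite and not almost surely zero, and the law of $L_0$ under $\Pp_+$ is the law of $-L_0$ under $\Pp_-$. After $n$ buyers the archive is $\HH_n$, with log odds $L_n$ and Bayes error
\[
 e_n=\E[\sig(-|L_n|)].
\]
Learning is \emph{complete} if $\sig(L_n)\to\ind\{\theta=+1\}$ almost surely. The state is not revealed while the record is being collected.

A user sees his signal, the size $n$ and a fee $c_n\geq0$, but not the archive. The fee is \emph{pooled}: it is a function of $n$ alone. A buyer first submits a preliminary choice $B$, then reads $\HH_n$ and submits a revised choice $A$. A lottery implements $B$ with a prescribed probability $\varepsilon_n\in(0,\bar\varepsilon]$, where $\bar\varepsilon<1$, and otherwise implements $A$. The ordered pair $(B,A)$ is appended to the archive, and nothing is ever deleted. Nonbuyers leave no action in the record.

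Each choice matters to the buyer only when it is implemented. Hence, apart from null ties,
\begin{equation}
 B=\sign X,\qquad A=\sign(X+L_n).
 \label{eq:choices}
\end{equation}
Let $V_n(x)$ be the gain in expected accuracy from reading $\HH_n$ for a user with signal $x$. A buyer obtains this gain with probability $1-\varepsilon_n$, so he compares $V_n(X)$ with the \emph{effective fee} $p_n=c_n/(1-\varepsilon_n)$ \citep[Proposition~2]{kl2026}.

The revised choice at size $n$ is optimal given $(\HH_n,X)$ and is contained in $\HH_{n+1}$, which is itself a function of $(\HH_n,X)$. Its error probability is therefore exactly $e_{n+1}$. Our results on $e_n$ thus describe the buyers' revised decisions as well as the archive.

\subsection{The value of access and the margin}

The first part of the next lemma does not require symmetry and will be used again in Section~\ref{sec:general}. The second restates the value formula of Kovalenko and Lukyanov in a convenient form.

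\begin{lemma}\label{lem:value}
Let $V(z)$ be the gain in accuracy from an arbitrary experiment for a user with log odds $z$. Then $V$ is continuous and nonincreasing in $|z|$ on each side of zero, strictly so where it is positive, and
\begin{equation}
 V(0)-|z|/2\leq V(z)\leq2\sig(-|z|)V(0)\leq\sig(-|z|).
 \label{eq:valuebounds}
\end{equation}
In the symmetric environment,
\begin{equation}
 V_n(x)=\E\big[(\sig(|L_n|)-\sig(|x|))_+\big]\geq\sig(-|x|)-e_n.
 \label{eq:value}
\end{equation}
\end{lemma}

Because nothing is deleted, $V_{n+1}\geq V_n$, and $V_n(0)=1/2-e_n\geq V_0(0)>0$. Buyers are the types with $|X|\leq b_n$ for a cutoff $b_n\in[0,\bar x]$. At a zero fee some types may be indifferent, and we allow any cutoff consistent with their optimization. The probability of a sale is $D(b_n)$ in both states, where $D(b)=\Pp(|X|\leq b)$. Purchases and waiting times consequently carry no information.

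Define the \emph{margin} at size $n$ by
\begin{equation}
 s_n=V_n(0)-p_n.
 \label{eq:margin}
\end{equation}
The cutoff is positive exactly when $s_n>0$. In that case $p_n\leq V_n(b_n)$, with equality if $b_n<\bar x$; we put $V_n(\infty)=0$. A schedule is \emph{open} if $s_n>0$ for every $n$. An open schedule has infinitely many buyers almost surely. Any other schedule stops the archive at a finite size.

Finally, for $0<b\leq\bar x$, let
\begin{equation}
 q(b)=\E[\sig(|X|)\mid|X|\leq b],\quad
 \lambda(b)=\log\frac{q(b)}{1-q(b)},\quad
 \rho(b)=2\sqrt{q(b)(1-q(b))}.
 \label{eq:q}
\end{equation}
These are the accuracy of a preliminary choice at cutoff $b$, its log-likelihood ratio, and the Hellinger affinity between its two conditional laws. All three are continuous, $q$ and $\lambda$ are nondecreasing, and $\rho=1/\cosh(\lambda/2)$. Also $0<\lambda(b)<b$ and $\lambda(\bar x)<\infty$. Since $|X|$ has a continuous positive density at zero,
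\begin{equation}
 \lambda(b)\sim b/2,\qquad-\log\rho(b)\sim b^2/32\qquad\text{as }b\to0.
 \label{eq:small}
\end{equation}

\section{Learning under pooled fees}\label{sec:pooled}

Theorem~1 of \citet{kl2026} covers a fixed effective fee $p\in(0,V_0(0))$ and the myopic fee that maximizes $p\Pp(V_n(X)\geq p)$. It states that these policies keep $b_n\geq b_{\min}$ for some $b_{\min}>0$, that learning is complete, and that
\begin{equation}
 e_n\leq\exp\{-2n(q(b_{\min})-1/2)^2\}.
 \label{eq:klbound}
\end{equation}
We now consider every pooled schedule.

\subsection{Which schedules learn}

\begin{theorem}\label{thm:criterion}
In the environment of Section~\ref{sec:model}, a pooled schedule gives complete learning if and only if it is open and
\begin{equation}
 \sum_{n}s_n^2=\infty.
 \label{eq:criterion}
\end{equation}
For an open schedule, \eqref{eq:criterion} is equivalent to $\sum_n\min\{b_n,1\}^2=\infty$. Whenever learning is not complete, the archive's log odds have a finite limit almost surely.
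\end{theorem}

A small margin admits an interval of signals whose length is of the same order. Direction within such an interval carries information proportional to the square of its length. If these squares have an infinite sum, the preliminary choices identify the state. If the sum is finite, the revised choices cannot make up the shortfall, since they are drawn from the same weak signals.

Both cases occur. Every nonincreasing sequence of effective fees with $p_0<V_0(0)$ learns, because $s_n\geq s_0$. For the other case, choose $b_0\in(0,\bar x)$ with $V_0(b_0)>0$ and charge $p_n=V_n(b_0/(n+1))$. This schedule has cutoffs $b_0/(n+1)$. It collects an effective fee of at least $V_0(b_0)$ from each of infinitely many buyers, all of whom report truthfully, and the limiting belief is almost surely interior.

\subsection{What the revised choices add}

For an open schedule, put
\begin{equation}
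 \Gamma_n=\prod_{j<n}\rho(b_j),\qquad v_n=\sum_{j<n}\lambda(b_j)^2.
 \label{eq:gamma}
\end{equation}
Let $\hat e_n$ be the Bayes error of a reader who sees only $\HH_0$ and the first $n$ preliminary choices, in order. We write $x_n\asymp y_n$ when $x_n/y_n$ lies between two positive constants for $n\geq1$. Constants may depend on the primitives and the schedule, but not on $n$.

\begin{theorem}\label{thm:rate}
In the environment of Section~\ref{sec:model}, consider an open pooled schedule with $\limsup_nb_n<\infty$.
\begin{enumerate}
\item[(i)] For some $c>0$,
\begin{equation}
 c\,(1+v_n)^{-3/2}\,\Gamma_n\leq e_n\leq\hat e_n\asymp(1+v_n)^{-1/2}\,\Gamma_n.
 \label{eq:sandwich}
\end{equation}
\item[(ii)] If also $\liminf_nb_n>0$, then
\begin{equation}
 e_n\asymp n^{-3/2}\,\Gamma_n\asymp\hat e_n/n.
 \label{eq:exact}
\end{equation}
\end{enumerate}
\end{theorem}

The upper restriction on cutoffs holds whenever beliefs are bounded or effective fees stay away from zero, because $p_n\leq\sig(-b_n)$. Part~(ii) covers fixed fees and, by Proposition~\ref{prop:patient} below, myopic fees. It does not require the cutoffs to converge.

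To see where the factor $n$ comes from, note that a revised choice is informative only when $0<|L_n|<b_n$. A typical history leaves that region early and never returns. The histories responsible for an error at a late date behave differently. For a reader of preliminary choices, they resemble a driftless random walk that ends near zero, and such a walk passes through the region many times. On each passage the revised choices offer a further chance to detect the truth. The errors that survive come from histories that avoid the region for almost the entire period. A driftless walk ends near zero with probability of order $n^{-1/2}$, but does so after staying on one side with probability of order $n^{-3/2}$. Appendix~\ref{app:rate} proves that these orders carry over to the archive.

The product $\Gamma_n$ can be evaluated in two leading cases.

\begin{corollary}\label{cor:explicit}
In the environment of Section~\ref{sec:model}, the following hold.
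\begin{enumerate}
\item[(i)] Fix an effective fee $p\in(0,V_0(0))$ and let $b_\infty=\min\{\bar x,\log[(1-p)/p]\}$. Then \eqref{eq:exact} holds and $n^{-1}\log e_n\to\log\rho(b_\infty)$. If $p\neq\sig(-\bar x)$, then
\[
 e_n\asymp n^{-3/2}\rho(b_\infty)^n.
\]
\item[(ii)] For an open pooled schedule with $s_n\to0$ and $\sum_ns_n^2=\infty$,
\[
 \log e_n\sim-\frac12\sum_{j<n}s_j^2.
\]
\end{enumerate}
\end{corollary}

Since $\rho(b)<\exp\{-2(q(b)-1/2)^2\}$ and $b_\infty\geq b_{\min}$, the exponential rate under a fixed fee is always strictly larger than the rate in \eqref{eq:klbound}. In part~(ii), the constant $1/2$ is the same for every signal distribution and every initial archive.

\subsection{A provider who looks ahead}\label{sec:patient}

A provider who values future revenue may lower its fee in order to enlarge the record. Let it discount each successive arrival by $\delta\in[0,1)$, and let $W_n$ be $1-\delta$ times its expected discounted revenue from the moment the archive reaches size $n$. Then
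\begin{equation}
 W_n=(1-\delta)(1-\varepsilon_n)p_nD(b_n)+\delta\big[D(b_n)W_{n+1}+(1-D(b_n))W_n\big].
 \label{eq:recursion}
\end{equation}
A pooled schedule is \emph{optimal} if, at every size it reaches, its continuation maximizes $W_n$ given the earlier fees. At a zero fee, the provider also selects the cutoff among indifferent types. The case $\delta=0$ is myopic pricing. Define
\[
 R_0^*=\max_bV_0(b)D(b)>0,\qquad r(b)=\sig(-b)D(b),\qquad r^*=\max_br(b),
\]
where $b$ ranges over $[0,\bar x]$. Thus $r^*$ is the largest effective revenue obtainable from selling perfect information at a single price.

\begin{proposition}\label{prop:patient}
In the environment of Section~\ref{sec:model}, an optimal pooled schedule exists for every $\delta\in[0,1)$. Every optimal schedule satisfies
\begin{equation}
 D(b_n)\geq2(1-\delta)(1-\bar\varepsilon)R_0^*\quad\text{for all }n
 \label{eq:floor}
\end{equation}
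and gives complete learning. If $\delta=0$ or $\varepsilon_n$ converges, then $p_nD(b_n)\to r^*$, every limit point of $b_n$ maximizes $r$, and \eqref{eq:exact} holds.
\end{proposition}

The bound \eqref{eq:floor} extends the myopic argument of Kovalenko and Lukyanov. The provider can secure a positive value at any size by reverting to its best initial fee. Serving almost nobody would both forgo current revenue and postpone all later revenue, so it cannot be optimal. Once the archive is nearly perfect, further entries hardly change its value, and the motive to invest in the record fades. When $r$ has a unique maximizer and $\varepsilon_n$ converges, the exponential rate of learning is therefore the same for all discount factors.

\subsection{A numerical comparison}

The example of \citet{kl2026} has
\begin{equation}
 f_\pm(x)=\frac{e^{\pm x/2}}{4\sinh(1/2)}\quad\text{on }(-1,1),
 \label{eq:example}
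\end{equation}
one founding recommendation of accuracy $3/4$, and $p=0.10$. Here $\lambda(b)=b/2$ and $D(b)=\sinh(b/2)/\sinh(1/2)$. The smallest cutoff is $b_0=\log(13/7)$, with $q(b_0)\approx0.576768$. Since $p<\sig(-1)$, we have $b_\infty=1$ and $\rho(b_\infty)=1/\cosh(1/4)$.

\begin{table}[htbp]
\centering\small
\caption{The error after $n$ buyers in the example}
\label{tab:rates}
\begin{tabular}{llcc}
\toprule
Information used & Result & Exponential rate & Polynomial factor\\
\midrule
Full archive & Upper bound \eqref{eq:klbound} & 0.011787 & $1$\\
Founder and preliminary choices & Exact order & 0.030930 & $n^{-1/2}$\\
Full archive & Exact order & 0.030930 & $n^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} shows that the true rate, $\log\cosh(1/4)$, is about $2.6$ times the rate previously guaranteed. Moreover, $(\log r)'(b)=\frac12\coth(b/2)-\sig(b)>0$ on $(0,1]$. With a constant lottery probability, optimal pricing thus attains the same exponential rate at every discount factor. These comparisons are asymptotic and do not measure the gain from revised choices at a given small $n$.

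\section{Asymmetry and informative prices}\label{sec:general}

Symmetry and pooling ensure that nothing can be learned about the state from outside the paywall. We now remove both assumptions.

\subsection{Learning when the market itself is informative}

Let the prior log odds be any real number $y_*$. Keep $f_+=e^xf_-$, with densities that are continuous and positive on an open interval $I$ and zero elsewhere, but do not impose the reflection condition. The initial experiment may be any informative experiment with a finite log-likelihood ratio. Its value function $V^0$ satisfies $V^0(0)>0$.

In this section the index $t=0,1,\dots$ counts all arrivals. The archive $\HH_t$ contains the initial experiment, the fees through date $t$, the earlier purchase decisions and the earlier pairs of choices. Its log odds are $L_t$. Let $\GG_t\subset\HH_t$ be the information available without paying, with log odds $y_t$. The lottery probability $\varepsilon_t\in(0,\bar\varepsilon]$ is a prescribed function of this information. We consider two regimes.
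\begin{enumerate}
\item[(U)] \emph{Unbounded beliefs and public purchases.} Here $I=\R$, and $\GG_t$ consists of the fees through date $t$ and the earlier purchase decisions. The provider may choose each fee as any, possibly randomized, function of the record so far. Users know its strategy.
\item[(H)] \emph{Hidden purchases.} Only the date is public, fees depend only on the date, and $-y_*\in I$. Beliefs may be bounded.
\end{enumerate}
Let $V_t$ be the value function of the experiment $\HH_t$ conditional on $\GG_t$. A user buys when $V_t(X+y_t)\geq p_t$, and then chooses $B=\sign(X+y_t)$ and $A=\sign(X+L_t)$. Write $D_t$ for the probability of a sale given $\GG_t$. Fees are \emph{pooled} if they are functions of earlier public information. For pooled fees and $\delta\in[0,1)$, put
\[
 R_t^*=\sup_pp\,\Pp(V_t(X+y_t)\geq p\mid\GG_t),\quad
 W_t=(1-\delta)\E\Big[\sum_{j\geq t}\delta^{j-t}(1-\varepsilon_j)p_jD_j\Bigm|\GG_t\Big].
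\]

\begin{theorem}\label{thm:general}
Assume \textup{(U)} or \textup{(H)}.
\begin{enumerate}
\item[(i)] Under every pricing strategy allowed in the regime, almost surely either $\sig(L_t)\to\ind\{\theta=+1\}$ or $p_tD_t\to0$.
\item[(ii)] Learning is complete under any fixed effective fee $p<V^0(0)$. It is also complete under any pooled policy for which, with some $\delta\in[0,1)$ and $\kappa>0$, the inequality $W_t\geq\kappa R_t^*$ holds almost surely at every date.
\end{enumerate}
\end{theorem}

A provider can always maximize current revenue, and later revenue is nonnegative. Every pooled policy that maximizes $W_t$ at each date therefore meets the condition in part~(ii), with $\kappa=(1-\delta)(1-\bar\varepsilon)$. This includes myopic pricing. Part~(i) applies even when the provider signals through its price. Such signaling can obstruct learning only on histories along which the provider's own revenue disappears.

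The reason is that a margin bounded away from zero attracts users on both sides of indifference. Their preliminary choices differ, and the two groups have different likelihood ratios. At least one of the two reports must then move the archive's log odds by a definite amount. This can happen only finitely often if the belief is to settle at an interior point.

\subsection{Bounded beliefs and public purchases}

Neither regime combines bounded beliefs with public purchases. The next result shows that Theorem~\ref{thm:general}(ii) does not extend to that case.

\begin{proposition}\label{prop:fragile}
Let signals have the densities \eqref{eq:example}, let earlier purchase decisions be public, and fix an effective fee $p\in(\sig(-1),1/2)$. For every initial experiment with a finite log-likelihood ratio and every $y_*\neq0$, the archive fails to learn with positive probability.
\end{proposition}

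Take, for instance, one founder of accuracy $0.8$ and $p=0.28$. At $y_*=0$, purchases are uninformative and Theorem~\ref{thm:criterion} gives complete learning. At any other prior, a purchase suggests that the buyer's signal opposes the public belief, and that belief begins to move. If the archive always learned, sales would continue forever and the public belief would have to settle at one half. A martingale that starts elsewhere cannot do so with probability one. Hiding purchases restores complete learning in this example for every $|y_*|<1$, by Theorem~\ref{thm:general}.

\section{Conclusion}\label{sec:conclusion}

Recording a choice made before exposure gives a paid archive a continuing source of evidence, and fees determine how much evidence arrives. In the symmetric environment with pooled fees, an open schedule learns exactly when its squared margins have an infinite sum. A provider who maximizes discounted revenue meets this condition. When cutoffs stay away from zero and infinity, the two recorded choices have distinct roles: the preliminary choices set the exponential rate, and the revised choices divide the error by a further factor of order $n$.

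Without symmetry, it also matters what can be seen from outside the paywall. Unbounded beliefs preserve learning under fixed, myopic and optimal pooled fees. With bounded beliefs, public purchases can defeat the recording rule at priors arbitrarily close to one half. Whether sales are disclosed is then part of the design of the record.

\clearpage
\appendix
\section{Proofs and auxiliary estimates}

For a set $C$ of signals with positive probability, write
\[
 \ell(C)=\log\frac{\int_Cf_+}{\int_Cf_-}.
\]
The number $e^{\ell(C)}$ is the average of $e^x$ over $C$ under $f_-$, so $\ell(C)$ lies strictly between $\inf C$ and $\sup C$.

We use one standard fact repeatedly. Along any filtration, the posterior probability of $\theta=+1$ converges almost surely to the posterior given the limiting $\sigma$-field. On the event that this limit is $0$ or $1$, it equals $\ind\{\theta=+1\}$ almost surely. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

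\subsection{The value of access}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Put $u=\sig(z)$. The optimal accuracy $U(u)$ after seeing the experiment is a supremum of functions $u\alpha+(1-u)\beta$ with $\alpha,\beta\in[0,1]$. It is thus convex and $1$-Lipschitz, and $U(0)=U(1)=1$. As a function of $u$, the gain $U(u)-\max\{u,1-u\}$ is nonnegative and $2$-Lipschitz. It is convex on each of $[0,1/2]$ and $[1/2,1]$, and it vanishes at $0$ and $1$. Convexity gives the monotonicity statements and the middle inequality in \eqref{eq:valuebounds}. The outer inequalities follow from $|u-1/2|\leq|z|/4$ and $V(0)\leq1/2$.

Suppose that $\HH_n$ is symmetric. Then $|L_n|$ has the same law in both states, and given $|L_n|=h>0$ its sign is correct with probability $\sig(h)$ in each state. A user with signal $x$ follows the stronger of the two pieces of evidence and attains accuracy $\max\{\sig(h),\sig(|x|)\}$. This is also his accuracy when $h=0$. Averaging gives the equality in \eqref{eq:value}. The inequality follows on dropping the positive part. Entry is therefore symmetric, and \eqref{eq:choices} makes $\HH_{n+1}$ symmetric, which completes the induction.
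\end{proof}

\subsection{A change of measure and the learning criterion}\label{app:chain}

Fix an open schedule. Given $L_j=l$ and $b_j=b$, the pair $(B,A)$ reveals the buyer's \emph{cell} in the partition of $[-b,b]$ made by the points $0$ and $-l$. A cell $C$ has probability $P_\pm(C)=\int_Cf_\pm/D(b)$ and moves the log odds to $l+\ell(C)$. In particular, $|L_{j+1}-L_j|\leq b_j$.

Define an auxiliary chain $(Z_j)$ that moves at time $j$ from $l$ to $l+\ell(C)$ with probability
\begin{equation}
 \sqrt{P_+(C)P_-(C)}\big/\rho(b_j),
 \label{eq:kernel}
\end{equation}
and dies with the remaining probability. If $l=0$ or $|l|\geq b_j$, the cells are $[-b_j,0]$ and $[0,b_j]$. The chain then moves by $\pm\lambda(b_j)$, each with probability $1/2$, and cannot die. If $0<|l|<b_j$, one of these two intervals is split into parts with different likelihood ratios. By the strict Cauchy--Schwarz inequality, the numbers \eqref{eq:kernel} then sum to less than one.

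Let $\mu_n(dl)=\Gamma_n^{-1}e^{l/2}\,\Pp_-(L_n\in dl)$. Since $P_-(C)e^{\ell(C)/2}=\sqrt{P_+(C)P_-(C)}$, the transition \eqref{eq:kernel} carries $\mu_j$ to $\mu_{j+1}$. Also $e_n=\frac12\E_-[\min\{1,e^{L_n}\}]$, and so
\begin{equation}
 e_n=\frac{\Gamma_n}2\int e^{-|l|/2}\,\mu_n(dl).
 \label{eq:tilt}
\end{equation}
Because $\E_-[e^{L_n}]=1$, the measure $\mu_0$ has mass in $(0,1]$, and
\begin{equation}
 \int e^{|l|/2}\,\mu_n(dl)\leq2/\Gamma_n<\infty.
 \label{eq:moment}
\end{equation}
The same calculation applies to the reader of preliminary choices, for whom no interval is ever split. With independent fair signs $\xi_j$, it gives
\begin{equation}
 \hat e_n=\frac{\Gamma_n}2\int\E\Big[\exp\Big\{-\tfrac12\Big|l+\sum_{j<n}\lambda(b_j)\xi_j\Big|\Big\}\Big]\,\mu_0(dl).
 \label{eq:tilthat}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
A schedule that is not open stops after finitely many finite increments, so its log odds have a finite limit. Consider an open schedule. From $p_n\leq V_n(b_n)$ and \eqref{eq:valuebounds},
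\begin{equation}
 s_n\geq[1-2\sig(-b_n)]V_n(0)\geq V_0(0)\tanh(b_n/2).
 \label{eq:marginlower}
\end{equation}
If $b_n<\bar x$, then \eqref{eq:value} gives
\begin{equation}
 s_n=V_n(0)-V_n(b_n)=\E[\sig(\min\{|L_n|,b_n\})]-\tfrac12\leq b_n/4.
 \label{eq:marginupper}
\end{equation}
Since always $s_n\leq1/2$, we obtain $s_n\asymp\min\{b_n,1\}$, including at sizes where $b_n=\bar x$. The two series conditions are therefore equivalent.

Suppose that the series diverge. By \eqref{eq:small} and the monotonicity of $\rho$, we have $-\log\rho(b)\geq c\min\{b,1\}^2$, so $\Gamma_n\to0$. Each $\mu_n$ has mass at most one, and \eqref{eq:tilt} gives $e_n\leq\Gamma_n/2\to0$. The limiting posterior thus lies in $\{0,1\}$ almost surely, and learning is complete.

Suppose that the series converge. For large $n$, the increment $\Delta_n=L_{n+1}-L_n$ satisfies $|\Delta_n|\leq b_n\leq1$. We have $\E_+[e^{-\Delta_n}\mid\HH_n]=1$, and $0\leq e^{-x}-1+x\leq x^2$ for $|x|\leq1$. Hence $0\leq\E_+[\Delta_n\mid\HH_n]\leq b_n^2$. From that size on, the conditional means are summable and the centered increments form a martingale bounded in $L^2(\Pp_+)$. It follows that $L_n$ has a finite limit $\Pp_+$-almost surely. By symmetry the same holds under $\Pp_-$. In particular, $\inf_ne_n>0$.
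\end{proof}

\subsection{Random walks with unequal steps}

\begin{lemma}\label{lem:walk}
Fix $\Lambda>0$ and $K\geq1$. Let $k\geq0$ and $\lambda_0,\dots,\lambda_{k-1}\in[0,\Lambda]$, and put $S_j=\sum_{i<j}\lambda_i\xi_i$, where the $\xi_i$ are independent fair signs. Let $v=\sum_{i<k}\lambda_i^2$, and let $\tau$ be the first $j\leq k$ with $z+S_j\leq0$, or $\infty$ if there is none. There are positive constants $c$ and $C$, depending only on $\Lambda$ and $K$, such that
\begin{align}
 \E[e^{-|z+S_k|/2}]&\leq C(1+v)^{-1/2}&&\text{for }z\in\R,\label{eq:freeup}\\
 \E[e^{-|z+S_k|/2}]&\geq c(1+v)^{-1/2}&&\text{for }|z|\leq K,\label{eq:freelow}\\
 \E[e^{-(z+S_k)/2};\tau>k]&\leq C(1+z)(1+v)^{-3/2}&&\text{for }z>0,\label{eq:killup}\\
 \E[e^{-(z+S_k)/2};\tau>k]&\geq c(1+v)^{-3/2}&&\text{for }1\leq z\leq K.\label{eq:killlow}
\end{align}
\end{lemma}

\begin{proof}
Let $w_1(t)=(1-t)^2$ and $w_2(t)=(1+4t)(1-t)^3$, and define
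\[
 g_i(y)=\int_0^1\cos(ty)w_i(t)\,dt,\qquad h_i(y)=\int_0^1t\sin(ty)w_i(t)\,dt.
\]
Integration by parts gives
\[
 g_1(y)=\frac{2(y-\sin y)}{y^3},\qquad h_1(y)=\frac{2[y(2+\cos y)-3\sin y]}{y^4}.
\]
The function $g_1$ is positive and of order $y^{-2}$ at infinity. The function $h_1$ is of order $y^{-3}$ at $+\infty$. It is positive on $(0,\infty)$, because $y-3\sin y/(2+\cos y)$ vanishes at zero and has derivative $(1-\cos y)^2/(2+\cos y)^2$. Next, $w_2$ has a triple zero at $t=1$ and $w_2'(0)=1$. Integration by parts therefore gives
\[
 g_2(y)=-y^{-2}+O(|y|^{-3}),\qquad h_2(y)=-2y^{-3}+O(y^{-4})\qquad\text{as }|y|\to\infty.
\]
Both functions are bounded, $g_2$ is negative for large $|y|$, and $h_2$ is negative for large positive $y$. Put $a=1/(K+\Lambda)$. These properties imply
\begin{gather}
 c\,g_2(ay)\leq e^{-|y|/2}\leq Cg_1(ay)\quad(y\in\R),\label{eq:testeven}\\
 c\,h_2(ay)\leq e^{-y/2}\quad(y\geq0),\qquad e^{-y/2}\leq Ch_1(ay)\quad(y\geq\Lambda).\label{eq:testodd}
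\end{gather}

For $t\in[0,1]$, let $\Phi_j(t)=\prod_{m=j}^{k-1}\cos(at\lambda_m)$, which is positive. Since $e^{-x^2}\leq\cos x\leq e^{-x^2/2}$ on $[0,1]$, we have $e^{-a^2vt^2}\leq\Phi_0(t)\leq e^{-a^2vt^2/2}$. Hence, for $i\in\{1,2\}$ and $d\in\{0,2\}$,
\begin{equation}
 c(1+v)^{-(d+1)/2}\leq\int_0^1t^dw_i(t)\Phi_0(t)\,dt\leq C(1+v)^{-(d+1)/2}.
 \label{eq:gauss}
\end{equation}
Now $\E[g_i(a(z+S_k))]=\int_0^1\cos(atz)w_i(t)\Phi_0(t)\,dt$, and $\cos(atz)\geq\cos1$ when $|z|\leq K$. Together with \eqref{eq:testeven} and \eqref{eq:gauss}, this proves \eqref{eq:freeup} and \eqref{eq:freelow}.

For the other two bounds, set
\[
 u_{i,j}(y)=\int_0^1t\sin(aty)w_i(t)\Phi_j(t)\,dt.
\]
For each $y$, the sequence $u_{i,j}(y+S_j)$, $0\leq j\leq k$, is a martingale, and $u_{i,k}(y)=h_i(ay)$. Each $u_{i,j}$ is nonnegative on $[0,\Lambda]$ and nonpositive on $[-\Lambda,0]$. If $z>0$ and $\tau\leq k$, then $z+S_\tau\in(-\Lambda,0]$. Optional stopping, with starting points $z+\Lambda$ and $z$, therefore gives
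\[
 \E[h_1(a(z+\Lambda+S_k));\tau>k]\leq u_{1,0}(z+\Lambda),\qquad
 \E[h_2(a(z+S_k));\tau>k]\geq u_{2,0}(z).
\]
In the first inequality use $\sin(at(z+\Lambda))\leq at(z+\Lambda)$. In the second use $\sin(atz)\geq at/2$, valid for $1\leq z\leq K$. Then \eqref{eq:testodd} and \eqref{eq:gauss} with $d=2$ give \eqref{eq:killup} and \eqref{eq:killlow}.
\end{proof}

\subsection{The order of the error}\label{app:rate}

We apply Lemma~\ref{lem:walk} with $\Lambda=\lambda(\bar x)$. Fix a finite $\bar b\leq\bar x$ such that $b_j\leq\bar b$ for all large $j$. At those times, and outside $J=[-\bar b,\bar b]$, the chain $Z$ moves as the walk in the lemma and cannot die.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
The order of $\hat e_n$ follows from \eqref{eq:tilthat}, \eqref{eq:freeup} and \eqref{eq:freelow}, with $K$ chosen so that $\mu_0([-K,K])>0$. The full archive contains the restricted reader's data, so $e_n\leq\hat e_n$.

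If $v_n$ is bounded, then $\sum_n\min\{b_n,1\}^2<\infty$ by \eqref{eq:small} and the monotonicity of $\lambda$. The proof of Theorem~\ref{thm:criterion} gives $\inf_ne_n>0$, and the lower bound follows. Otherwise $\sum_j\lambda(b_j)=\infty$. The highest cell at time $j$ is an upper part of $[0,b_j]$, so it raises the chain by at least $\lambda(b_j)$, and it has positive probability. Hence there are $N$ and $K\geq1$ such that $b_j\leq\bar b$ for $j\geq N$ and $\mu_N([\bar b+1,\bar b+K])>0$. In \eqref{eq:tilt}, keep only the paths that are in this interval at time $N$ and remain above $\bar b$ through time $n$. By \eqref{eq:killlow}, with $z=Z_N-\bar b$,
\[
 e_n\geq c\,\Gamma_n(1+v_n-v_N)^{-3/2}\geq c\,\Gamma_n(1+v_n)^{-3/2}\qquad(n\geq N).
\]
The finitely many earlier errors are positive and affect only the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Choose $N$ and $\beta>0$ with $\beta\leq b_j\leq\bar b$ for $j\geq N$. Then $v_n\asymp n$. By part~(i), it remains to prove $e_n\leq Cn^{-3/2}\Gamma_n$. Write $\Pp_{j,l}$ and $\E_{j,l}$ for the chain started from $l$ at time $j\geq N$. Functions of the chain are taken to be zero after its death. All constants below are uniform in $j$.

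\emph{Step 1: excursions.} Let $|l|>\bar b$, and let $\tau$ be the number of steps until the chain enters $J$. Steps have length at most $\bar b$, so the chain cannot jump over $J$. By symmetry and \eqref{eq:killup},
\begin{equation}
 \E_{j,l}[e^{-|Z_{j+k}|/2};\tau>k]\leq C(1+|l|)(1+k)^{-3/2}.
 \label{eq:stay}
\end{equation}
The event $\tau=k$ requires $\tau>k-1$ and $|Z_{j+k-1}|\leq2\bar b$. Thus \eqref{eq:stay} also gives
\begin{equation}
 \Pp_{j,l}(\tau=k)\leq C(1+|l|)(1+k)^{-3/2}.
 \label{eq:return}
\end{equation}

\emph{Step 2: a uniform chance of death.} We claim that there are $m\geq1$ and $\gamma\in(0,1)$ such that, from any $l\in J$, the chain survives $m$ steps with probability at most $\gamma$. By symmetry let $l\geq0$. Put
\[
 \eta=\min\Big\{\beta/2,\ \lambda(\beta),\ \min_{\beta/2\leq y\leq\bar b}[y-\lambda(y)]\Big\}>0.
\]
At a position $x\geq0$ and a cutoff $b\in[\beta,\bar b]$, there are three cases.
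\begin{enumerate}
\item[(a)] If $x<\eta$, the cell $[0,b]$ has probability $1/2$ under \eqref{eq:kernel} and leads to $x+\lambda(b)\in[\eta,2\bar b]$.
\item[(b)] If $x>b-\eta$, let $y=\min\{x,b\}\in[\beta/2,\bar b]$. The cell $[-y,0]$ has probability
\[
 \frac{D(y)\rho(y)}{2D(b)\rho(b)}\geq\frac{D(\beta/2)}2.
\]
It leads to $x-\lambda(y)\geq y-\lambda(y)\geq\eta$, a fall of at least $\lambda(\beta/2)$.
\item[(c)] If $\eta\leq x\leq b-\eta$, the probability of death is positive and continuous in $(x,b)$. These pairs form a compact set, so the probability has a positive lower bound.
\end{enumerate}
Follow the moves in (a) and (b) until case (c) occurs. Case (a) arises at most once, and case (b) at most $2\bar b/\lambda(\beta/2)$ times. This proves the claim with $m=2+\lceil2\bar b/\lambda(\beta/2)\rceil$.

\emph{Step 3: a renewal inequality.} Fix $n\geq N$. For $0\leq d\leq n-N$, let
\[
 \varphi(d)=\sup_{l\in J}\E_{n-d,l}[e^{-|Z_n|/2}].
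\]
Start the chain from $l\in J$ at time $n-d$. Let $T$ be the first $k\geq m$ such that it is alive and in $J$ after $k$ steps, with $T=\infty$ if there is none, and put $a_k=\Pp_{n-d,l}(T=k)$. Step~2 gives $\sum_ka_k\leq\gamma$. After $m$ steps, a surviving chain is within $(m+1)\bar b$ of zero. Applying \eqref{eq:stay} and \eqref{eq:return} from that time, and enlarging the constant to cover indices up to $m$, we find $C_1$, independent of $n$, $d$ and $l$, such that
\[
 a_k\leq C_1(1+k)^{-3/2},\qquad\E_{n-d,l}[e^{-|Z_n|/2};T>d]\leq C_1(1+d)^{-3/2}.
\]
By the Markov property,
\begin{equation}
 \E_{n-d,l}[e^{-|Z_n|/2}]\leq C_1(1+d)^{-3/2}+\sum_{k=1}^da_k\varphi(d-k).
 \label{eq:renewal}
\end{equation}

\emph{Step 4: solving the inequality.} Choose $\alpha\in(0,1)$ with $\gamma_1=\gamma(1-\alpha)^{-3/2}<1$. Then choose $M\geq1$, and after it $C_2$, so that
\[
 C_1\alpha^{-3/2}\sum_{i\geq0}(i+M)^{-3/2}\leq\frac{1-\gamma_1}2,\qquad
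 C_1M^{3/2}\leq\frac{1-\gamma_1}2\,C_2.
\]
Let $\psi(d)=C_2(d+M)^{-3/2}$. We prove $\varphi(d)\leq\psi(d)$ by induction on $d$. Suppose that it holds at all smaller indices, and divide the right side of \eqref{eq:renewal} into three parts.

Since $d+M\leq M(1+d)$, the first term is at most $\frac12(1-\gamma_1)\psi(d)$. For $k\leq\alpha(d+M)$ we have $\psi(d-k)\leq(1-\alpha)^{-3/2}\psi(d)$, so these terms contribute at most $\gamma_1\psi(d)$. For the remaining $k$ we have $a_k\leq C_1\alpha^{-3/2}(d+M)^{-3/2}$, so they contribute at most
\[
 C_1\alpha^{-3/2}(d+M)^{-3/2}\sum_{i\geq0}\psi(i)\leq\tfrac12(1-\gamma_1)\psi(d).
\]
The three parts sum to at most $\psi(d)$. Taking the supremum over $l\in J$ completes the induction.

\emph{Step 5: conclusion.} Put $d=n-N$. For $|l|>\bar b$, decompose according to the first entrance into $J$. By \eqref{eq:stay}, \eqref{eq:return} and Step~4,
\begin{align*}
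 \E_{N,l}[e^{-|Z_n|/2}]
 &\leq C(1+|l|)\Big[(1+d)^{-3/2}+\sum_{k=1}^d(1+k)^{-3/2}(1+d-k)^{-3/2}\Big]\\
 &\leq C(1+|l|)(1+d)^{-3/2}.
\end{align*}
The last bound also holds for $l\in J$, by Step~4. Integrate it against $\mu_N$, using \eqref{eq:moment}, and apply \eqref{eq:tilt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(i) We have $b_n\geq b_0>0$ because $V_n\geq V_0$, and $b_n\leq b_\infty$ because $p\leq\sig(-b_n)$. Thus \eqref{eq:exact} holds and $\sum_ne_n<\infty$. Whenever $b_n<\bar x$, inequality \eqref{eq:value} gives
\[
 p\leq\sig(-b_n)\leq p+e_n.
\]
Hence $b_n\to b_\infty$, which gives the exponential rate. If $p<\sig(-\bar x)$, the display forces $b_n=\bar x$ for large $n$. If $p>\sig(-\bar x)$, then $b_\infty<\bar x$ and $b_\infty-b_n=O(e_n)$, and $\log\rho$ is continuously differentiable near $b_\infty$. In both cases $\sum_n|\log\rho(b_n)-\log\rho(b_\infty)|<\infty$, so $\Gamma_n\asymp\rho(b_\infty)^n$.

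(ii) By \eqref{eq:marginlower}, $b_n\to0$. By Theorem~\ref{thm:criterion}, $\Pp(|L_n|>b_n)\to1$. The equality in \eqref{eq:marginupper} then gives $s_n\sim b_n/4$, and \eqref{eq:small} gives $-\log\rho(b_n)\sim s_n^2/2$ and $\lambda(b_n)^2\sim4s_n^2$. Take logarithms in \eqref{eq:sandwich} and use $\log(1+v_n)=o(v_n)$.
\end{proof}

\subsection{Optimal pricing}

\begin{proof}[Proof of Proposition~\ref{prop:patient}]
Write $D_n=D(b_n)$. The law of the record depends only on the cutoffs, and $V_n(b_n)$ is the largest effective fee that supports a positive cutoff $b_n$. For existence, we may therefore optimize over cutoffs and charge this fee. When $\delta=0$, maximize the continuous function $V_n(b)D(b)$ at each size in turn. When $\delta>0$, iterating \eqref{eq:recursion} gives
\[
 W_0=\sum_{n\geq0}\Big[\prod_{j<n}\frac{\delta D_j}{1-\delta+\delta D_j}\Big]
 \frac{(1-\delta)(1-\varepsilon_n)V_n(b_n)D_n}{1-\delta+\delta D_n}.
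\]
Terms after a zero cutoff are zero, and the $n$th term is at most $\delta^n/2$.

We check that each term is continuous on the compact product $[0,\bar x]^{\mathbb N}$. It tends to zero when an earlier cutoff does, so suppose that $b_0,\dots,b_{n-1}>0$. Given $L_0=l$, let $P_\pm(\omega\mid l)$ be the probability of a string $\omega$ of $n$ pairs. This is a product of cell probabilities, each continuous in the cutoffs as long as the preceding factors are positive. If some factor vanishes, the first such factor is continuous and the others are bounded by one. The product is thus continuous in either case. A user with signal $b\geq0$ gains only by switching to the negative action, so
\[
 V_n(b)=\int\sum_\omega\big(\sig(-b)P_-(\omega\mid l)-\sig(b)e^lP_+(\omega\mid l)\big)_+\,\Pp_-(L_0\in dl).
\]
Dominated convergence shows that $V_n(b_n)$ is continuous in $(b_0,\dots,b_n)$. Hence $W_0$ has a maximizer. Every size that it reaches has positive discounted weight, so its continuation from each such size is optimal.

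Now take any optimal schedule and any size $n$ that it reaches. Since $V_j\geq V_0$, charging the best initial effective fee from then on shows that $W_n\geq(1-\bar\varepsilon)R_0^*$. Rearranging \eqref{eq:recursion} gives
\begin{equation}
 (1-\delta)W_n=(1-\delta)(1-\varepsilon_n)p_nD_n+\delta D_n(W_{n+1}-W_n).
 \label{eq:rearranged}
\end{equation}
Accepted fees and continuation values lie in $[0,1/2]$, so the right side is at most $D_n/2$. This proves \eqref{eq:floor} at size $n$, and by induction at every size. Theorem~\ref{thm:criterion} gives complete learning.

Let $b^*$ maximize $r$. By \eqref{eq:value}, holding the effective fee at $V_n(b^*)$ earns effective revenue of at least $r^*-e_n$ at every size from $n$ on. On the other hand, every schedule has $p_jD_j\leq r(b_j)\leq r^*$. If $\delta=0$, these bounds give $p_nD_n\to r^*$ directly. If $\varepsilon_n\to\varepsilon$, they give $W_n\to(1-\varepsilon)r^*$, and \eqref{eq:rearranged} again gives $p_nD_n\to r^*$. It follows that $r(b_n)\to r^*>0$. The function $r$ is continuous on $[0,\bar x]$, vanishes at zero, and vanishes at $\bar x$ if $\bar x=\infty$. All limit points of $b_n$ therefore lie in the set of maximizers, which is a compact subset of $(0,\infty)$. Theorem~\ref{thm:rate}(ii) applies.
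\end{proof}

\subsection{Learning without symmetry}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $F$ be the event that $L_t$ has a finite limit. Off $F$, the archive almost surely learns. The limiting public posterior is the conditional expectation of the limiting archive posterior given $\GG_\infty$. Where the former is $0$ or $1$, the latter almost surely equals it. Thus $y_t$ also has a finite limit almost surely on $F$. Under (H), $y_t=y_*$ for all $t$. In either regime, $-y_t$ eventually stays in a compact subset of $I$, almost surely on $F$.

Put $s_t=V_t(0)-p_t$. We first show that
\begin{equation}
 \limsup_ts_t\leq0\quad\text{almost surely on }F.
 \label{eq:key}
\end{equation}
Fix a compact interval $J\subset I$ and $s>0$ with $J+[-2s,2s]\subset I$. Call date $t$ \emph{active} if $a=-y_t\in J$ and $s_t\geq s$. By Lemma~\ref{lem:value}, the buyers' signals at an active date form an interval containing $[a-2s,a+2s]$. Let $C^+$ and $C^-$ be its parts above and below $a$. They correspond to the two preliminary choices. Adding higher signals to an interval raises its likelihood ratio, so
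\[
 \ell(C^-)\leq a,\qquad\ell(C^+)\geq\ell([a,a+2s])\geq a+\zeta,
\]
where $\zeta=\min_{x\in J}\{\ell([x,x+2s])-x\}>0$. One of the two sets therefore has $|\ell|\geq\zeta/2$. In both states, each set has probability at least a positive constant that depends only on $J$ and $s$.

Let $\HH_t'$ add the purchase decision and any preliminary choice at date $t$ to $\HH_t$, and let $L_t'$ be its log odds. At an active date, the conditional probability given $\HH_t$ that $|L_t'-L_t|\geq\zeta/2$ is bounded away from zero. By the conditional Borel--Cantelli lemma, infinitely many such jumps occur almost surely on the event that infinitely many dates are active. But $\HH_t\subset\HH_t'\subset\HH_{t+1}$, so $L_t$ and $L_t'$ have the same finite limit almost surely on $F$. Only finitely many dates are therefore active on $F$. Taking all admissible $J$ with rational endpoints and all admissible rational $s$ proves \eqref{eq:key}.

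(i) For $\eta>0$, let $\omega(\eta)$ be the largest probability, in either state, of a signal interval of length $2\eta$. Then $\omega(\eta)\to0$ as $\eta\to0$. If every buying type has $|X+y_t|<\eta$, then $p_tD_t\leq\omega(\eta)$. Otherwise \eqref{eq:valuebounds} gives $p_t\leq2\sig(-\eta)V_t(0)$, whence $s_t\geq V_t(0)\tanh(\eta/2)\geq p_t\tanh(\eta/2)$. In both cases,
\[
 p_tD_t\leq\max\{\omega(\eta),\ s_t/\tanh(\eta/2)\}.
\]
Apply \eqref{eq:key} and let $\eta\to0$. This shows that $p_tD_t\to0$ almost surely on $F$.

(ii) With pooled fees, a purchase decision depends only on the user's own signal and on public information. By induction, $\GG_t$ is determined by earlier private signals. It is thus independent of the initial experiment given $\theta$. A buyer can ignore everything in the archive except that experiment, so $V_t\geq V^0$. Put $\nu=V^0(0)$. A fixed fee $p<\nu$ gives $s_t\geq\nu-p>0$, and \eqref{eq:key} implies $\Pp(F)=0$.

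For the second statement, \eqref{eq:valuebounds} shows that all types with $|X+y_t|\leq\nu$ would accept the effective fee $\nu/2$. Hence
\[
 W_t\geq\kappa R_t^*\geq\frac{\kappa\nu}2\,\Pp(|X+y_t|\leq\nu\mid\GG_t),
\]
and $\liminf_tW_t>0$ almost surely on $F$. Now let $Y_N=\sup_{j\geq N}p_jD_j$, which is bounded and $\GG_\infty$-measurable. For $t\geq N$ we have $W_t\leq\E[Y_N\mid\GG_t]$, and the right side converges almost surely to $Y_N$. Letting $N\to\infty$ and using part~(i) gives $W_t\to0$ almost surely on $F$. Therefore $\Pp(F)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fragile}]
Put $b=\log[(1-p)/p]\in(0,1)$, and suppose that learning is complete. By \eqref{eq:valuebounds}, a buyer has $|X+y_t|\leq b$. Once $|y_t|>1+b$, nobody buys and $y_t$ stays constant. Each increment of $y_t$ has absolute value at most one. Thus $y_t$ is uniformly bounded and converges to a finite $y_\infty$, with
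\begin{equation}
 \E[\sig(y_\infty)]=\sig(y_*)\neq\tfrac12.
 \label{eq:mean}
\end{equation}
A decision not to buy adds the same amount to $L_t$ and to $y_t$. If there were only finitely many sales, $L_t-y_t$ would eventually be constant and $L_t$ would be bounded. There are therefore infinitely many sales almost surely.

The sequence $m_t=\E[\sig(-|L_t|)\mid\GG_t]$ is a nonnegative supermartingale, by the concavity of $u\mapsto\min\{u,1-u\}$. Its mean tends to zero, so $m_t\to0$ almost surely. Since $y_t$ is uniformly bounded, the action $\sign L_t$ has error at most $Cm_t$ in each state, conditional on $\GG_t$. Hence
\[
 \sig(-|z|)-Cm_t\leq V_t(z)\leq\sig(-|z|).
\]
For large $t$, the set $\{z:V_t(z)\geq p\}$ is thus an interval $[z_t^-,z_t^+]$ with $z_t^\pm\to\pm b$.

Under \eqref{eq:example}, direct integration gives $\ell([u,u'])=(u+u')/2$ for $-1\leq u<u'\leq1$. A sale at a late date $t$ therefore changes $y_t$ by
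\[
 \tfrac12\big(\max\{-1,z_t^--y_t\}+\min\{1,z_t^+-y_t\}\big).
\]
If $y_\infty>0$, this expression converges to $\frac12\max\{b-1-y_\infty,-2y_\infty\}<0$. Infinitely many such increments are incompatible with the convergence of $y_t$. The case $y_\infty<0$ is symmetric. Hence $y_\infty=0$ almost surely, contradicting \eqref{eq:mean}.
\end{proof}

\end{document}
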